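# CF-GKAT via Flow Graphs: A Short Proof of the Decision Theorem for Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-Flow GKAT (CF-GKAT) is a language of uninterpreted programs with `goto`, `break`, `return` and an indicator variable. Zhang, Kappé, Narváez and Naus showed that its trace equivalence is decidable, in nearly linear time when the primitive tests and indicator values are fixed. Their proof uses a dedicated automaton model, an inductive construction of such automata, and a translation into GKAT automata. We give a short, self-contained proof that needs none of these. The continuation semantics amounts to three rules, from which a flow graph can be read off, and one lemma matches derivations with paths. A backward search and a union–find pass then decide equivalence. For a fixed set of primitive tests and programs $e,f$ without duplicate labels, the running time is nearly linear in $|I|\cdot(|e|+|f|)$, where $I$ is the set of indicator values.

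## 1 Introduction

The same control flow can be written in very different ways. Both programs below execute $q$, and then repeat $p;q$ for as long as $t$ holds:

```
(1)  goto ℓ; while t do { p; label ℓ; q }

(2)  x := 0; while true do { (if x = 1 then p else x := 1); q;
                             (if t then assert true else break) }
```

Zhang, Kappé, Narváez and Naus [14] introduced CF-GKAT, an extension of Guarded Kleene Algebra with Tests (GKAT) [9], to check equivalences of this kind. Their main theorem is that trace equivalence of valid programs $e,f$ has a sound and complete decision procedure. For a fixed set of primitive tests, their bound on its running time is $O(|I|^2(|e|+|f|)+|L||I|)$, up to an inverse Ackermann factor. Here $I$ is the set of indicator values and $L$ is the set of labels.

The difficulty lies in connecting a compositional semantics to a finite machine. The machines of [14] have no silent transitions, so every operator must remove the silent steps that it creates. Sequencing rewrites the transitions of its left operand, and loops need a fixed point that detects silent divergence. Jumps need a second such fixed point. Each construction must be verified both from the start of the program and from every label. Later constructions use derivatives [12, 13], but still have separate stages to extract labels and resolve jumps.

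Our proof rests on two observations.

First, the semantic clauses for compound programs share one pattern, whether execution begins at the start or at a label. Control enters an operand, and the outcome is either passed upwards or resumed at another subprogram. If we keep silent steps, this pattern defines a graph on the syntax tree, and a single argument proves the graph correct for all operators.

Second, silent divergence needs no treatment of its own. The usual check for trace equivalence already discards states that cannot reach acceptance. The backward search that finds those states can remove all silent steps at the same time, and it never visits a silent cycle.

We obtain the decision theorem for the whole language, assuming only that no label is declared twice in a program. For a fixed set of primitive tests, the procedure takes time $O(N\hat\alpha(N))$, where $N=|I|(|e|+|f|)$ and $\hat\alpha$ is the inverse Ackermann function. This saves a factor $|I|$ over the bound stated in [14]. The only result we use without proof is Tarjan's bound for union–find.

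*Outline.* Section 2 recalls the syntax and semantics. Section 3 contains the entire proof. Section 4 compares it with earlier work and credits the techniques that it borrows, and Section 5 concludes.

## 2 Overview

The definitions in this section are those of [14, §2], in condensed notation.

### 2.1 Syntax

Fix finite sets $T$ of primitive tests, $\Sigma$ of actions, $L$ of labels, and $I\neq\emptyset$ of indicator values. A *test* $b$ is a Boolean combination of primitive tests and comparisons $x=i$ with $i\in I$. The *primitive* expressions are

$$\mathtt{assert}\ b,\qquad p\in\Sigma,\qquad x:=j,\qquad \mathtt{label}\ \ell,\qquad \mathtt{goto}\ \ell,\qquad \mathtt{break},\qquad \mathtt{return}.$$

Compound expressions have the form $h;h'$, or $\mathtt{if}\ b\ \mathtt{then}\ h\ \mathtt{else}\ h'$, or $\mathtt{while}\ b\ \mathtt{do}\ h$. The size $|e|$ of an expression includes the sizes of its tests.

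A *program* is an expression in which each $\mathtt{label}\ \ell$ occurs at most once. This includes all valid programs in the sense of [14].

### 2.2 Continuation Semantics

An *atom* is an element of $\mathrm{At}=2^T$. A test is evaluated at $(i,\alpha)\in I\times\mathrm{At}$ by giving $x$ the value $i$ and making exactly the primitive tests in $\alpha$ true.

A *guarded word* is an element of $\mathrm{At}\,(\Sigma\,\mathrm{At})^*$. The *fusion* $w\diamond w'$ is defined when the last atom of $w$ is the first atom of $w'$. It is their concatenation, with the shared atom written once. A rule that mentions a fusion applies only when the fusion is defined.

A *continuation* is one of $\mathbf{acc}\,j$, $\mathbf{brk}\,j$, $\mathbf{ret}$ and $\mathbf{jmp}(\ell,j)$, where $j\in I$ and $\ell\in L$. Put $\lfloor\mathbf{brk}\,j\rfloor=\mathbf{acc}\,j$, and $\lfloor c\rfloor=c$ for all other continuations. A *family* $G$ assigns to each $i\in I$ a set $G_i$ of pairs $w\cdot c$, each consisting of a guarded word and a continuation. Union and inclusion of families are pointwise. We also use the following.

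- $(G\diamond H)_i$ consists of the pairs $(w\diamond w')\cdot c'$ with $w\cdot\mathbf{acc}\,j\in G_i$ and $w'\cdot c'\in H_j$ for some $j$, together with the pairs in $G_i$ whose continuation is not an $\mathbf{acc}$.
- $(G+_bH)_i$ consists of the pairs in $G_i$ for which $b$ holds at $i$ and the first atom, together with the pairs in $H_i$ for which it fails there.
- $\lfloor G\rfloor_i=\{w\cdot\lfloor c\rfloor : w\cdot c\in G_i\}$ and $\mathbf 1_i=\{\alpha\cdot\mathbf{acc}\,i:\alpha\in\mathrm{At}\}$.

**Definition 2.1 (Continuation semantics).** An expression $g$ has a family $[\![g]\!]^k$ for each $k\in L\cup\{\sharp\}$, where $\sharp$ stands for the start of $g$. For primitive $g$, the family $[\![g]\!]^\sharp$ is given below, with $\alpha,\beta$ ranging over atoms.

| $g$ | elements of $[\![g]\!]^\sharp_i$ |
|---|---|
| $\mathtt{assert}\ b$ | $\alpha\cdot\mathbf{acc}\,i$, if $b$ holds at $(i,\alpha)$ |
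| $p$ | $\alpha p\beta\cdot\mathbf{acc}\,i$ |
| $x:=j$ | $\alpha\cdot\mathbf{acc}\,j$ |
| $\mathtt{label}\ \ell$ | $\alpha\cdot\mathbf{acc}\,i$ |
| $\mathtt{goto}\ \ell$ | $\alpha\cdot\mathbf{jmp}(\ell,i)$ |
| $\mathtt{break}$ | $\alpha\cdot\mathbf{brk}\,i$ |
| $\mathtt{return}$ | $\alpha\cdot\mathbf{ret}$ |

We set $[\![\mathtt{label}\ \ell]\!]^\ell=[\![\mathtt{label}\ \ell]\!]^\sharp$. For every other primitive $g$, the family $[\![g]\!]^\ell$ is empty. The clauses for compound expressions are as follows.

| $g$ | $[\![g]\!]^\sharp$ | $[\![g]\!]^\ell$ |
|---|---|---|
| $h;h'$ | $[\![h]\!]^\sharp\diamond[\![h']\!]^\sharp$ | $([\![h]\!]^\ell\diamond[\![h']\!]^\sharp)\cup[\![h']\!]^\ell$ |
| $\mathtt{if}\ b\ \mathtt{then}\ h\ \mathtt{else}\ h'$ | $[\![h]\!]^\sharp+_b[\![h']\!]^\sharp$ | $[\![h]\!]^\ell\cup[\![h']\!]^\ell$ |
| $\mathtt{while}\ b\ \mathtt{do}\ h$ | least $W$ with $W\supseteq\lfloor[\![h]\!]^\sharp\diamond W\rfloor+_b\mathbf 1$ | $\lfloor[\![h]\!]^\ell\diamond[\![g]\!]^\sharp\rfloor$ |

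### 2.3 Guarded Language Semantics

**Definition 2.2 (Trace semantics).** The sets $[\![e]\!]{\downarrow}^k_i$ are the least sets of guarded words satisfying these rules:

1. If $w\cdot\mathbf{acc}\,j$ or $w\cdot\mathbf{ret}$ lies in $[\![e]\!]^k_i$, then $w\in[\![e]\!]{\downarrow}^k_i$.
2. If $w\cdot\mathbf{jmp}(\ell,j)\in[\![e]\!]^k_i$ and $w'\in[\![e]\!]{\downarrow}^\ell_j$, then $w\diamond w'\in[\![e]\!]{\downarrow}^k_i$.

Programs $e$ and $f$ are *trace equivalent* if $[\![e]\!]{\downarrow}^\sharp_i=[\![f]\!]{\downarrow}^\sharp_i$ for all $i\in I$.

*Remark.* We have corrected two misprints in the arXiv version of [14], following its accompanying prose. Its Definition 2.9 lists $\mathbf{acc}\,i$ instead of $\mathbf{ret}$ among the continuations that sequencing preserves, which contradicts its Example 2.10. Its Definition 2.18 uses the same letter for the initial and final indicator values in rule 1, although its §3 states that the final value is ignored.

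## 3 Decision Procedure

Fix a program $e$. A *node* is an occurrence of a subexpression in $e$, and its *children* are its operands. Tests do not count as nodes.

### 3.1 The Semantics as Three Rules

Let $h$ be a child of $g$. Three conventions record all the differences between the operators.

- **Entering.** We say that $g$ *enters* $h$ on $(\sharp,i,\alpha)$ in three cases: $h$ is the left operand of a sequence; $h$ is a then-branch or loop body and the guard of $g$ holds at $(i,\alpha)$; or $h$ is an else-branch and the guard fails there. On $(\ell,i,\alpha)$, the node $g$ enters each of its children.
- **Resuming.** We call $h$ *resumable* if $g=h;h'$, in which case $h^+=h'$, or if $g$ is a loop, in which case $h^+=g$.
- **Leaving.** We put $\lfloor c\rfloor_g=\lfloor c\rfloor$ if $g$ is a loop, and $\lfloor c\rfloor_g=c$ otherwise.

A *judgement* is a statement of the form $w\cdot c\in[\![g]\!]^k_i$, where $g$ is a node.

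**Lemma 3.1.** *The true judgements are exactly those derivable by the rules below. In the last two rules, $g$ must enter $h$ on $(k,i,\alpha)$, where $\alpha$ is the first atom of $w$.*

- **Base.** *Every true judgement about a primitive node is an axiom. So is $\alpha\cdot\mathbf{acc}\,i\in[\![g]\!]^\sharp_i$ when $g$ is a loop whose guard fails at $(i,\alpha)$.*
- **Resume.** *If $h$ is resumable, then from $w\cdot\mathbf{acc}\,j\in[\![h]\!]^k_i$ and $w'\cdot c'\in[\![h^+]\!]^\sharp_j$ infer $(w\diamond w')\cdot c'\in[\![g]\!]^k_i$.*
- **Pass.** *From $w\cdot c\in[\![h]\!]^k_i$ infer $w\cdot\lfloor c\rfloor_g\in[\![g]\!]^k_i$, unless $h$ is resumable and $c$ is an $\mathbf{acc}$.*

*Proof.* Expand the second table of Definition 2.1. The two parts of each $\diamond$ give Resume and Pass for a resumable child. The terms for the other children give Pass, and $\mathbf 1$ gives the loop axiom.

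For a loop $g$, the table also applies $\lfloor-\rfloor$ to the continuation $c'$ in Resume. This has no effect: $c'$ comes from $[\![g]\!]^\sharp$, where every continuation is an $\mathbf{acc}$ or a value of $\lfloor-\rfloor$, and hence is not a $\mathbf{brk}$.

The premises of the rules for $g$ concern only its children and, for a loop, the family $[\![g]\!]^\sharp$. The latter is by definition the least family closed under its rules. The claim follows by structural induction. ∎

### 3.2 Converting Expressions to Flow Graphs

**Definition 3.2 (Flow graph).** The *states* of the flow graph of $e$ are the pairs $(g,i)$ of a node and an indicator value, together with $\mathsf{halt}$ and $\mathsf{fail}$.

Put $\mathrm{in}(g,\sharp,i)=(g,i)$. Put $\mathrm{in}(g,\ell,i)=(u,i)$ if $u$ is the node $\mathtt{label}\ \ell$ of $e$, and $\mathrm{in}(g,\ell,i)=\mathsf{fail}$ if there is no such node. Thus $\mathrm{in}(g,\ell,i)$ does not depend on $g$.

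The state $\mathrm{out}(g,c)$, where control goes when $g$ ends with $c$, is defined from the root downwards. At the root,

$$\mathrm{out}(e,\mathbf{acc}\,j)=\mathrm{out}(e,\mathbf{ret})=\mathsf{halt},\qquad \mathrm{out}(e,\mathbf{brk}\,j)=\mathsf{fail},\qquad \mathrm{out}(e,\mathbf{jmp}(\ell,j))=\mathrm{in}(e,\ell,j).$$

For a child $h$ of $g$,

$$\mathrm{out}(h,c)=\begin{cases}(h^+,j)&\text{if $h$ is resumable and } c=\mathbf{acc}\,j,\\ \mathrm{out}(g,\lfloor c\rfloor_g)&\text{otherwise.}\end{cases}$$

Edges carry guarded words. There is

- an *entry edge* $(g,i)\xrightarrow{\alpha}(h,i)$ whenever $g$ enters $h$ on $(\sharp,i,\alpha)$, and
- an *exit edge* $(g,i)\xrightarrow{w}\mathrm{out}(g,c)$ for each axiom $w\cdot c\in[\![g]\!]^\sharp_i$.

No edge leaves $\mathsf{halt}$ or $\mathsf{fail}$. For a resumable child $h$ of $g$ we have

$$\mathrm{out}(h^+,c)=\mathrm{out}(g,c),\tag{$*$}$$

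because $h^+$ is either $g$ itself or the right operand of the sequence $g$.

A *path* is a nonempty sequence of consecutive edges whose words can be fused. It *spells* their fusion. For $s\neq\mathsf{halt}$, let $\mathcal L(s)$ be the set of words spelled by paths from $s$ to $\mathsf{halt}$. Let $\mathcal L(\mathsf{halt})=\mathrm{At}$.

**Example 3.3.** Write program (1) as $e=\mathtt{goto}\ \ell;g$, where the loop $g$ has body $h=p;h'$ and $h'=\mathtt{label}\ \ell;q$. The indicator never changes, so we omit it. The edges form the chains

$$e\xrightarrow{\alpha}\mathtt{goto}\ \ell\xrightarrow{\alpha}\mathtt{label}\ \ell\xrightarrow{\alpha}q\xrightarrow{\alpha q\beta}g
\qquad\text{and}\qquad
h\xrightarrow{\alpha}p\xrightarrow{\alpha p\beta}h'\xrightarrow{\beta}\mathtt{label}\ \ell,$$

together with $g\xrightarrow{\alpha}h$ for $t\in\alpha$, and $g\xrightarrow{\alpha}\mathsf{halt}$ for $t\notin\alpha$.

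A path *realizes* the judgement $w\cdot c\in[\![g]\!]^k_i$ if it leads from $\mathrm{in}(g,k,i)$ to $\mathrm{out}(g,c)$ and spells $w$. The next lemma is the core of the proof.

**Lemma 3.4.**

*(a) Every true judgement is realized by a path.*

*(b) Suppose that $k=\sharp$ or that $\mathtt{label}\ k$ occurs in $g$. Then every path from $\mathrm{in}(g,k,i)$ to $\mathsf{halt}$ has a prefix that realizes a true judgement $w\cdot c\in[\![g]\!]^k_i$.*

*Proof.* When $g$ enters $h$ on $(k,i,\alpha)$, let $\eta$ be the corresponding entry edge if $k=\sharp$, and the empty sequence otherwise. Either way, $\eta$ leads from $\mathrm{in}(g,k,i)$ to $\mathrm{in}(h,k,i)$. Prefixing it to a path with first atom $\alpha$ does not change the word spelled. The three rules now become operations on paths.

- An axiom is realized by its exit edge. If $k=\ell$, then $g$ is $\mathtt{label}\ \ell$ and $\mathrm{in}(g,\ell,i)=(g,i)$, so the edge for $k=\sharp$ serves.
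- If $\rho$ and $\rho'$ realize the premises of Resume, then $\eta\rho\rho'$ realizes its conclusion. Indeed, $\rho$ ends at $(h^+,j)$, where $\rho'$ begins, and $\rho'$ ends at $\mathrm{out}(g,c')$ by $(*)$.
- If $\rho$ realizes the premise of Pass, then $\eta\rho$ realizes its conclusion, since $\mathrm{out}(h,c)=\mathrm{out}(g,\lfloor c\rfloor_g)$.

Part (a) follows by induction on derivations.

For (b), let $\pi$ be the path and $\alpha$ its first atom. We use induction on the length of $\pi$ and, for equal lengths, on the size of $g$. Suppose first that $g$ is primitive, or that $k=\sharp$ and $g$ is a loop whose guard fails at $(i,\alpha)$. Then $\pi$ starts with an exit edge of $(g,i)$, which realizes an axiom of the required form.

Otherwise $\pi=\eta\pi'$, where $g$ enters a child $h$ on $(k,i,\alpha)$ and $\pi'$ is a path from $\mathrm{in}(h,k,i)$ to $\mathsf{halt}$. If $k=\sharp$, the first edge of $\pi$ determines $h$. If $k$ is a label, we take the child that contains it. Since $\pi'$ is no longer than $\pi$ and $h$ is smaller than $g$, some prefix $\rho$ of $\pi'$ realizes a true judgement $w\cdot c\in[\![h]\!]^k_i$.

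If Pass applies to this judgement, then $\eta\rho$ is the required prefix. If not, then $h$ is resumable, $c=\mathbf{acc}\,j$, and $\rho$ ends at $(h^+,j)$. The rest of $\pi$ is a shorter path from there to $\mathsf{halt}$, so it has a prefix $\rho'$ that realizes a true judgement $w'\cdot c'\in[\![h^+]\!]^\sharp_j$. Now Resume applies, and $\eta\rho\rho'$ is the required prefix. ∎

**Theorem 3.5 (Correctness of the flow graph).** *For every program $e$, every $k\in L\cup\{\sharp\}$ and every $i\in I$,*

$$[\![e]\!]{\downarrow}^k_i=\mathcal L(\mathrm{in}(e,k,i)).$$

*Proof.* By Lemma 3.4(a) and the definition of $\mathrm{out}(e,-)$, the right-hand sides are closed under both rules of Definition 2.2. This gives $\subseteq$.

For $\supseteq$, we use induction on the length of a path from $\mathrm{in}(e,k,i)$ to $\mathsf{halt}$. The path cannot start at $\mathsf{fail}$, so Lemma 3.4(b) gives a prefix that realizes a true judgement $w\cdot c\in[\![e]\!]^k_i$. This prefix cannot end at $\mathsf{fail}$, so $c$ is not a $\mathbf{brk}$. If $c$ is an $\mathbf{acc}$ or $\mathbf{ret}$, the prefix ends at $\mathsf{halt}$. It is then the whole path, and rule 1 applies. If $c=\mathbf{jmp}(\ell,j)$, the rest is a shorter path from $\mathrm{in}(e,\ell,j)$, and the induction hypothesis and rule 2 apply. ∎

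### 3.3 Removing Silent Steps and Dead Ends

The flow graph is deterministic. By Definition 3.2 and the first table of Definition 2.1, the edges that leave a state $s$ with first atom $\alpha$ take one of three forms:

- there are none;
- there is a single *silent* edge $s\xrightarrow{\alpha}r$;
- they are the *action* edges $s\xrightarrow{\alpha p\beta}r$, for one $p$, one $r$ and all $\beta$.

Let $\mathcal L(s,\alpha)$ be the set of words in $\mathcal L(s)$ that begin with $\alpha$. Then

$$\mathcal L(s,\alpha)=\mathcal L(r,\alpha)\ \text{ in the silent case},\qquad \mathcal L(s,\alpha)=\alpha p\,\mathcal L(r)\ \text{ in the action case}.\tag{$**$}$$

We measure time on a unit-cost random-access machine. Indicator values, and the actions and labels that occur in the input, are numbered consecutively.

**Lemma 3.6.** *For fixed $T$, one can compute in time $O(|I||e|)$ a table $\delta$ such that, for every state $s$ and atom $\alpha$, one of the following holds:*

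1. *$\delta(s,\alpha)=\bot$ and $\mathcal L(s,\alpha)=\emptyset$;*
2. *$\delta(s,\alpha)=\top$ and $\mathcal L(s,\alpha)=\{\alpha\}$;*
3. *$\delta(s,\alpha)=(p,r)$ and $\mathcal L(s,\alpha)=\alpha p\,\mathcal L(r)\neq\emptyset$.*

*Proof.* First build the graph. One traversal locates the labels. A second, from the root, stores at each node the destinations of $\mathbf{acc}$ and $\mathbf{brk}$. The destinations of $\mathbf{ret}$ and $\mathbf{jmp}$ are the same as at the root. Evaluating each test at each $(i,\alpha)$ then yields all edges in time $O(|I||e|)$.

Now search backwards. Begin with all entries equal to $\bot$, and set $\delta(\mathsf{halt},\beta):=\top$ for every $\beta$. Whenever an entry $\delta(r,\beta)$ has been set, inspect the edges into $r$ with last atom $\beta$:

- for $s\xrightarrow{\beta}r$, set $\delta(s,\beta):=\delta(r,\beta)$;
- for $s\xrightarrow{\alpha p\beta}r$, set $\delta(s,\alpha):=(p,r)$.

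An entry that is already set is left alone. Each edge is therefore inspected at most once, which gives the time bound.

By $(**)$ and induction on the order of assignments, every entry that is set satisfies 2 or 3. If $\mathcal L(s,\alpha)\neq\emptyset$, then $\delta(s,\alpha)$ is eventually set, by induction on the length of a witnessing path. Hence the remaining entries satisfy 1. ∎

*Remark.* The table $\delta$ is a GKAT automaton in the sense of [9]. By induction on words, each state $s$ accepts $\mathcal L(s)$. So we also recover, for each $i$, a GKAT automaton with $O(|I||e|)$ states that accepts $[\![e]\!]{\downarrow}^\sharp_i$.

### 3.4 Algorithm, Completeness, and Complexity

Given programs $e$ and $f$, we work in the disjoint union of their flow graphs. Call states $s,s'$ *compatible* if, for each $\alpha$, the entries $\delta(s,\alpha)$ and $\delta(s',\alpha)$ are both $\bot$, both $\top$, or of the form $(p,r)$ and $(p,r')$ with the same $p$. The pairs $(r,r')$ that arise in this way are the *successors* of $(s,s')$.

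The procedure is that of Hopcroft and Karp [3], started from all indicator values at once.

1. Compute $\delta$ by Lemma 3.6, and put each state in a class of its own.
2. Enqueue the pair $((e,i),(f,i))$ for every $i\in I$.
3. While the queue is nonempty, remove a pair $(s,s')$. If $s$ and $s'$ are in the same class, discard it. Otherwise, if they are incompatible, answer *no*. If they are compatible, merge their classes and enqueue their successors.
4. When the queue is empty, answer *yes*.

We use Tarjan's theorem [10] in the following form: with weighted union and path compression, $O(N)$ union and find operations on $O(N)$ elements take time $O(N\hat\alpha(N))$.

**Theorem 3.7 (Decision theorem).** *Let $e$ and $f$ be CF-GKAT expressions, neither of which declares a label twice. The procedure terminates, and answers* yes *if and only if $e$ and $f$ are trace equivalent. For fixed $T$, it runs in time $O(N\hat\alpha(N))$, where $N=|I|(|e|+|f|)$.*

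*Proof.* By Theorem 3.5, trace equivalence says that the two states in each initial pair have the same language.

*Completeness.* Suppose that $\mathcal L(s)=\mathcal L(s')$. The set $\mathcal L(s,\alpha)$ determines which case of Lemma 3.6 holds. In case 3 it is nonempty, so it also determines $p$ and $\mathcal L(r)$. Hence $s$ and $s'$ are compatible, and each successor pair again has equal languages. On equivalent programs, the procedure therefore never answers *no*.

*Soundness.* Suppose that the answer is *yes*, and let $\sim$ be the final equivalence relation. It contains every pair ever enqueued, and it is generated by the pairs that caused a merge. We show, by induction on the length of $w$, that $s\sim s'$ implies

$$w\in\mathcal L(s)\iff w\in\mathcal L(s').$$

For each $w$ it suffices to treat the generating pairs. These are compatible, and their successors lie in $\sim$. By Lemma 3.6, $\alpha\in\mathcal L(s)$ exactly when $\delta(s,\alpha)=\top$, which settles $w=\alpha$. Likewise, $\alpha pw'\in\mathcal L(s)$ exactly when $\delta(s,\alpha)=(p,r)$ with $w'\in\mathcal L(r)$. The induction hypothesis thus settles $w=\alpha pw'$. In particular, the initial pairs have equal languages.

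*Termination and complexity.* There are $O(N)$ states, and hence $O(N)$ merges. Each merge enqueues at most $|\mathrm{At}|$ pairs. So the procedure terminates, and for fixed $T$ it processes $O(N)$ pairs. Lemma 3.6 and Tarjan's theorem give the bound. ∎

*Remark.* As in [14], the alphabets can be read off from the input. Unused actions and labels do not affect the graphs. Whether a path spelling a given word exists does not depend on the truth values of unused primitive tests.

For $I$, it suffices to keep the values that occur in $e$ or $f$ and one further value, if there is one. No edge leads from a retained value to a discarded one. Moreover, exchanging two unused values is an automorphism of both graphs, so all unused initial values give the same traces.

## 4 Related Work

### 4.1 Earlier Constructions for CF-GKAT

The language, its semantics and the decision theorem are due to Zhang, Kappé, Narváez and Naus [14]. They sketch their proofs in print and give them in full in Coq. The two arguments compare as follows.

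| Task | In [14] | Here |
|---|---|---|
| Machine for a program | CF-GKAT automaton with start dynamics and jump map, built operator by operator | One graph with two kinds of edges |
| Agreement with the semantics | Correctness of the Thompson construction, then of lowering | Lemma 3.4, applied at the root |
| Silent steps and dead states | Uniform continuation, iterated start dynamics, jump resolution, and the normalization of [9] | One backward search |
| Comparison | One equivalence check per indicator value | One union–find pass |

The saving of a factor $|I|$ comes from the last row alone, and the same device would work for their automata.

Zhang, Fu, Ji, Santacruz Del Valle, Silva and Gaboardi [13] generate symbolic automata for CF-GKAT through derivatives, label extraction and jump resolution. Their aim is to handle many primitive tests efficiently, which our explicit treatment of atoms does not attempt.

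The closest earlier simplification is by Van Koevering, Silva, Zhang and Kappé [12]. Their derivatives already dispense with start dynamics, uniform continuation and iteration lifting, and they keep indicator values in the state, as we do. They use an additional loop-sequencing operator, label extraction and a separate jump resolution. They take this operational semantics as the definition and axiomatize bisimilarity. A proof of Theorem 3.7 along that route must also relate derivatives to the semantics of Section 2 and bound the cost of computing them. In the flow graph, a jump is an ordinary edge, and the size bound is immediate.

### 4.2 Flowcharts, Semantics, and Automata

Our tools are classical. The treatment of uninterpreted flowcharts as finite automata goes back to Ianov [4] and Rutledge [8], and silent transitions are part of Thompson's original construction [11]. Passing exit destinations down a syntax tree is a standard compilation technique [1], used for example in CompCert [6].

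Lemma 3.4 follows the familiar proof that big-step and small-step semantics agree [7]. De Bruin [2] proved that denotational and operational semantics agree for a language with `goto`. Kozen [5] gave a compositional treatment of non-local control in Kleene algebra with tests. Removing dead states and then running Hopcroft and Karp's algorithm [3] is the method of Smolka et al. [9].

Our contribution is the three-rule form of the CF-GKAT semantics, the resulting uniform correctness proof, and the use of the dead-state search to resolve loops and jumps as well.

## 5 Conclusion and Future Work

The decision theorem for CF-GKAT follows from a correspondence between derivations and paths, together with two elementary graph algorithms. The proof bypasses the compositional automata of [14], so it makes no claim about those constructions or their implementation. We have not mechanized it. Natural next steps are to do so, and to see whether the backward search combines well with the symbolic treatment of tests in [13].

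## References

[1] A. V. Aho, R. Sethi and J. D. Ullman. *Compilers: Principles, Techniques, and Tools.* Addison-Wesley, 1986.

[2] A. de Bruin. Goto statements: semantics and deduction systems. *Acta Informatica* 15, 1981.

[3] J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical Report TR 71-114, Cornell University, 1971.

[4] Iu. I. Ianov. The logical schemes of algorithms. *Problems of Cybernetics* 1, 1960.

[5] D. Kozen. Nonlocal flow of control and Kleene algebra with tests. *LICS*, 2008.

[6] X. Leroy. A formally verified compiler back-end. *Journal of Automated Reasoning* 43(4), 2009.

[7] H. R. Nielson and F. Nielson. *Semantics with Applications: A Formal Introduction.* Wiley, 1992.

[8] J. D. Rutledge. On Ianov's program schemata. *Journal of the ACM* 11(1), 1964.

[9] S. Smolka, N. Foster, J. Hsu, T. Kappé, D. Kozen and A. Silva. Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. *Proc. ACM Program. Lang.* 4 (POPL), 2020. arXiv:1907.05920.

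[10] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM* 22(2), 1975.

[11] K. Thompson. Regular expression search algorithm. *Communications of the ACM* 11(6), 1968.

[12] S. Van Koevering, A. Silva, C. Zhang and T. Kappé. CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201, 2026.

[13] C. Zhang, Q. Fu, H. Ji, I. Santacruz Del Valle, A. Silva and M. Gaboardi. Outrunning big KATs: efficient decision procedures for variants of GKAT. arXiv:2601.09986, 2026.

[14] C. Zhang, T. Kappé, D. E. Narváez and N. Naus. CF-GKAT: efficient validation of control-flow transformations. *Proc. ACM Program. Lang.* 9 (POPL), Article 21, 2025. arXiv:2411.13220.
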